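\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb R}}
\def\cD{{\mathcal D}}
\def\cH{{\mathcal H}}
\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}
\def\cR{{\mathcal R}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cU{{\mathcal U}}
\def\cV{{\mathcal V}}
\def\cY{{\mathcal Y}}
\def\idty{{\operatorname{Id}}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notations}[definition]{Notation}
\newtheorem{assumption}[theorem]{Assumptions}

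\begin{document}
\title{On the energy cost of controlling saturating recurrent neural networks with few inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to powers of $\log d$, the largest volume that a Hopfield-type network of $d$ neurons can reach in a fixed time with $k$ inputs of energy at most $M^2$. The activations are smooth and saturating, the decay rates and the norm of the connectivity matrix are bounded, and nonzero input gains lie between an inverse power of $d$ and one. We measure the reachable states of bounded mean-square activity by the side of a cube of equal volume. For $M$ between a fixed power of $d$ and $e^{d/k}$, this side is at most
\[
\left(\frac{k\log M}{d}\right)^{\frac12+\frac1{2k}},
\]
up to logarithmic factors, for every such network. For random decay rates and a suitable random input matrix acting on every neuron, step inputs attain this order with high probability, simultaneously for all quantitatively nondegenerate connectivity matrices. With linear activations the same quantity is $O(\sqrt M e^{-d/k})$. Saturation can therefore lower the cost of exact control on polynomially small sets from exponential to polynomial, while order-one control of all neurons still costs $\exp(d/k)$, up to logarithmic factors in the exponent. We also give a deterministic single-input version for polynomially separated decay rates. The results are asymptotic in $d$, and the inputs drive the neurons deep into saturation.
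\end{abstract}

\begin{IEEEkeywords}
Control Energy, Nonlinear Control, Recurrent Neural Networks, Reachable Sets, Geometric Discrepancy.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{B}{rain} stimulation acts on a large number of neural populations through a few electrodes, and network control theory has been used to assess what such inputs can achieve~\cite{gu}. For linear models the answer is discouraging. One input often satisfies the Kalman rank condition, but for stable symmetric networks the worst-case control energy grows exponentially in the ratio of nodes to inputs~\cite{pzb}. The Gramian is then too ill-conditioned to use~\cite{sun}. Linear measures can, however, be poor guides to the control of nonlinear networks~\cite{jiang}.

We study this issue for the Hopfield-type network~\cite{hopfield}
\begin{equation}\label{eq:net}
\dot x(t)=-Dx(t)+Wf(x(t))+Bu(t),\qquad x(0)=x^0,
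\end{equation}
where $x\in\R^d$, $u\in\R^k$, $k\le d$, $D=\operatorname{diag}(\alpha_1,\dots,\alpha_d)$ and $f(x)=(f_i(x_i))_i$. This class contains the MINDy models fitted to human brain recordings~\cite{singh}.

Tamekue, Chen and Ching~\cite{tcc} synthesized constant inputs, and inputs with one switch, for~\eqref{eq:net}. Over a given horizon, and with a given switching time, these inputs have only $k$ parameters, so they reach a set of zero volume when $k<d$. That paper asks how reachable sets depend on the rank of a general matrix $B$, and it names the energy cost of time-varying inputs as a main challenge. Later work constructs such inputs by nonlinear Gramian iterations, assuming that the Gramians are coercive~\cite{tc,tyc,ytcc}. These methods leave open how the reachable set scales with $d$, $k$ and the energy.

We answer this question, up to logarithmic factors, for saturating activations and under the normalizations of Assumptions~\ref{ass}. Let $\cV(M)$ be the $d$-th root of the volume of the states of bounded mean-square activity that are reachable with $\|u\|_{L^2}\le M$. It measures the range of control per neuron. For $d^{C_0}\le M\le e^{d/k}$, with $C_0$ a constant, Theorem~\ref{thm:main} gives
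\begin{equation}\label{eq:law}
\cV(M)=(\log d)^{O(1)}\left(\frac{k\log M}{d}\right)^{\frac12+\frac1{2k}}.
\end{equation}
The upper bound holds for every network. The lower bound holds with high probability for the random pair $(D,B)$ of Definition~\ref{def:random}, and for every $W$ such that $\|W^{-1}\|$ is polynomially bounded and $|\det W|^{1/d}$ is bounded below. It is obtained by reaching every point of an explicit parallelepiped exactly. At polynomial energy, one input thus gives a range of about $d^{-1}$ and two inputs give about $d^{-3/4}$. A linear network gives an exponentially small range.

The closest controllability results are qualitative. Sontag and Sussmann~\cite{ss} proved complete controllability of $\dot x=\tanh(Ax+Bu)$ for generic $B$, using large inputs and convexity; see also~\cite{sq}. By a theorem of Lukes~\cite{lukes}, system~\eqref{eq:net} with bounded $f$ is controllable whenever $(D,B)$ is. That argument treats $Wf$ as a disturbance and pays the linear cost. Our inputs use $Wf$ as the actuator. They draw on dither~\cite{zames} and on the idea of selecting neurons through their heterogeneity~\cite{ritt}.

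The exponent in~\eqref{eq:law} is known in static problems. It governs the discrepancy of half-spaces in $\R^k$~\cite{alexander,matousek} and the entropy of shallow threshold networks~\cite{siegel}. Our upper bound carries the low-crossing matchings of~\cite{cw,mww} and Maurey's sampling argument~\cite{pisier} through the recurrent dynamics. We are not aware of earlier polynomial energy bounds, or of matching volume bounds, for this class of underactuated networks.

Section~\ref{s:rep} states the assumptions and splits the solution into two parts. Section~\ref{s:control} treats linear activations, then saturating ones, and proves~\eqref{eq:law}. Sections~\ref{s:comments} and~\ref{s:examples} contain comments and examples, and Section~\ref{s:conclusion} concludes. Two geometric propositions are proved in the Appendices.

\begin{notations}
We fix $T>0$ and $\Lambda\ge2$. Positive constants $c,C,C_0,C_1$ depend only on $(\Lambda,T)$, and $c,C$ may change from line to line. \emph{All statements assume $d\ge d_0(\Lambda,T)$.} We set
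\[
\ell=\log d,\qquad \gamma=\tfrac12+\tfrac1{2k}\in(\tfrac12,1].
\]
The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, the rows of $B$ are $b_i\in\R^k$, and $e_i$ is a canonical basis vector. For a scalar or vector polynomial $v$, $\|v\|_*$ is the sum of the norms of its coefficients. This norm is submultiplicative and bounds $|v|$ on $[0,1]$.
\end{notations}

\section{Decomposition of solutions}\label{s:rep}

\begin{assumption}\label{ass}
Except in Section~\ref{ss:linear}, the following hold for every $i$.
\begin{enumerate}
\item[(i)] $\Lambda^{-1}\le\alpha_i\le\Lambda$, $\|W\|\le\Lambda$ and $|x^0|\le\Lambda\sqrt d$.
\item[(ii)] Either $b_i=0$ or $d^{-\Lambda}\le|b_i|\le1$.
\item[(iii)] $f_i\in C^2(\R)$, $f_i(\pm\infty)=\pm1$, and
\[
|f_i'(s)|+|f_i''(s)|\le\Lambda/(1+s^2).
\]
\end{enumerate}
\end{assumption}

In particular, $|f_i|\le3\Lambda$ and $|f_i(s)-\sign s|\le\Lambda/|s|$. No symmetry, monotonicity or stability is assumed.

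\begin{definition}
Let $\cR(M)$ be the set of endpoints $x(T)$ of~\eqref{eq:net} over all inputs with $\|u\|_{L^2(0,T)}\le M$. The \emph{controllable range} is
\[
\cV(M)=\vol\big\{x\in\overline{\cR(M)}:\ |x|\le2\Lambda\sqrt d\big\}^{1/d}.
\]
\end{definition}

For a linear system, the volume of $\cR(M)$ is determined by the determinant of the Gramian. The restriction on $|x|$ prevents a few very long directions from dominating the volume. A ball of radius $r$ in $\R^d$ has volume at most $(Cr/\sqrt d)^d$, so $\cV(M)\le C$.

We write
\[
\bar x=e^{-TD}x^0,\qquad G=D^{-1}(\idty-e^{-TD})W,
\]
\[
\cL g(t)=\int_0^te^{-(t-s)D}Wg(s)\,ds,
\]
so that $\cL r(T)=Gr$ for a constant vector $r$. Let $\cY$ be the set of paths $t\mapsto e^{-tD}x^0+\cL g(t)$ on $[0,T]$ with $g$ measurable and $|g_i|\le3\Lambda$. Let
\[
V_m=\im[B,DB,\dots,D^{m-1}B].
\]

\begin{lemma}\label{lem:rep}
The solution of~\eqref{eq:net} is $x=y+\xi$, where
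\[
\xi(t)=\int_0^te^{-(t-s)D}Bu(s)\,ds
\]
and $y(t)=e^{-tD}x^0+\cL[f(y+\xi)](t)$ belongs to $\cY$. Moreover:
\begin{enumerate}
\item[(a)] every path in $\cY$, and its derivative, have norm at most $C\sqrt d$;
\item[(b)] $\sup_t|\cL g(t)|\le C\sup_t|\int_0^tg|$;
\item[(c)] if $\|u\|_{L^2}\le M$, $M\ge d$ and $m=\lceil4\log M\rceil$, then $\dist(\xi(t),V_m)\le1/d$ on $[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The decomposition is the variation of constants formula, and (a) follows from $|Wg|\le C\sqrt d$. Integration by parts gives (b). For (c), replace the exponential by its Taylor polynomial of degree $m-1$. Since $\|B\|\le\sqrt d$, the error is at most $\sqrt{dT}M(\Lambda T)^m/m!\le\sqrt{dT}Me^{-m}\le1/d$.
\end{proof}

\section{Controllability under an energy budget}\label{s:control}

\subsection{The case of linear activations}\label{ss:linear}

We first record the linear obstruction in our normalization. The argument is the usual truncation of the controllability matrix, as in~\cite{pzb}.

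\begin{proposition}\label{pro:linear}
If $f_i(s)=s$ and Assumptions~\ref{ass}(i)--(ii) hold, then $\cV(M)\le C\sqrt M\,e^{-d/k}$ for all $M\ge1$.
\end{proposition}

\begin{proof}
Put $\eta=Me^{-2d/k}$. Since $\cV\le C$, we may assume $k\le d/2$ and $\eta\le1$. Let $A=W-D$ and $m=\lfloor d/(2k)\rfloor\ge d/(4k)$. By Taylor's formula, $x(T)-e^{TA}x^0$ lies within
\[
C\sqrt d\,M(2\Lambda T)^m/m!\le C\sqrt d\,Me^{-8m}\le C\sqrt d\,\eta
\]
of $\im[B,\dots,A^{m-1}B]$, a space of dimension at most $\lfloor d/2\rfloor$. The set defining $\cV(M)$ is therefore contained in the product of two balls, of radii $2\Lambda\sqrt d$ and $C\sqrt d\,\eta$ and dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Its volume is at most $C^d\eta^{d/2}$.
\end{proof}

\subsection{The case of saturating activations}

\subsubsection{Synthesis by saturating pulses}
When all entries of $\xi$ are large, $f(y+\xi)$ is close to $\sign\xi$, whatever $y$ is. Switching quickly among sign patterns makes the network respond to their average. We now implement this with step inputs and bound the cost.

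Put $\epsilon=d^{-\lceil\Lambda\rceil-3}$. Divide $[0,T]$ into $1/\epsilon$ equal \emph{periods}, each period into $d/\epsilon$ equal \emph{slots}, and each slot into $S=d^2/\epsilon$ \emph{steps} of length $\delta=T\epsilon^3/d^3$. Let $\cR_{sc}(M)\subset\cR(M)$ be the set reached by inputs that are constant on each of these polynomially many steps. Set
\[
z_i=e^{-\alpha_i\delta},\qquad \zeta_i=\frac{1-z_i}{\Lambda\delta}\in(0,1).
\]
The derivative of $\alpha_i\mapsto\zeta_i$ lies in $[1/(2\Lambda),1/\Lambda]$.

\begin{definition}
A polynomial $v:\R\to\R^k$ is \emph{$m$-admissible} if $\deg v\le m$, $\|v\|_*\le d^m$, and $|\langle b_i,v(\zeta_i)\rangle|\ge1$ for all $i$. Its \emph{pattern} is $\sigma(v)=(\sign\langle b_i,v(\zeta_i)\rangle)_i$. The convex hull of all these patterns is denoted by $\cP_m$. It is symmetric about the origin.
\end{definition}

\begin{theorem}\label{thm:pulse}
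Let $1\le m\le d$. There is a continuous map $r\mapsto u_r$ from $\cP_m$ to step inputs, independent of $W$, $f$ and $x^0$, such that $\|u_r\|_{L^2}\le d^{C_1m}$ and the corresponding solution satisfies
\begin{equation}\label{eq:error}
|x(T)-\bar x-Gr|\le Cd^{-\Lambda-5/2}.
\end{equation}
If $\|W^{-1}\|\le d^\Lambda$ and $\cP_m$ contains the closed ball of radius $d^{-2}$ about $r^*$, then $\bar x+Gr^*\in\cR_{sc}(d^{C_1m})$.
\end{theorem}

\begin{proof}
\emph{Step 1: pulses.} One step with input $u$ maps $\xi_i$ to $z_i\xi_i+\delta\varpi_i\langle b_i,u\rangle$, where $\varpi_i=(1-z_i)/(\alpha_i\delta)\in[\frac12,1]$. Let $n=2m+2$. Given a polynomial $w:\R\to\R^k$ of degree less than $n$, substitute $z=1-\Lambda\delta\zeta$ and write
\[
w(\zeta)=\delta\sum_{j<n}u_jz^j.
\]
Applying $u_{n-1},\dots,u_0$ on consecutive steps adds exactly $\varpi_i\langle b_i,w(\zeta_i)\rangle$ to the free evolution of $\xi_i$. We call this input the \emph{pulse} $w$. It is linear in $w$, and
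\[
|u_j|\le\delta^{-1}(2/(\Lambda\delta))^{n}\|w\|_*.
\]

\emph{Step 2: one slot.} The coefficient of $\zeta^j$ in $(1-\Lambda\delta\zeta)^{S-n}$ has modulus at most $(S\Lambda\delta)^j\le\epsilon^{2j}$. Its truncation $Q$ at degree $m+1$ thus satisfies
\[
\|Q\|_*\le2,\qquad |z_i^{S-n}-Q(\zeta_i)|\le2\epsilon^{2m+4}.
\]
Let $R=d/\epsilon$. Suppose that each slot is labelled by a polynomial $v$ with $\deg v\le m$ and $\|v\|_*\le d^m$. Apply the pulse $Rv$ on its first $n$ steps, the pulse $-RQv$ on its last $n$ steps, and zero in between. The amplitude is at most $d^{Cm}$.

A completed slot contributes at most $2Rd^m\epsilon^{2m+4}$ to $|\xi_i|$ at any later time. All completed slots together contribute at most $2d^{m+2}\epsilon^{2m+1}\le\epsilon$. In particular, $|\xi(T)|\le\sqrt d\,\epsilon$.

If $v$ is admissible, then between the two pulses $\sigma_i(v)\xi_i\ge R/4-\epsilon$. Since $|y_i|\le C\sqrt d$, we have there
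\[
|f_i(x_i)-\sigma_i(v)|\le8\Lambda/R\le\epsilon.
\]
The pulses occupy a fraction $2n/S\le\epsilon$ of the slot.

\emph{Step 3: time sharing.} List the patterns as $\sigma(v^1),\dots,\sigma(v^J)$, and triangulate $\cP_m$ using only these vertices. Barycentric coordinates give continuous convex weights $\lambda_j(r)$, at most $d+1$ of them nonzero, with $r=\sum_j\lambda_j(r)\sigma(v^j)$.

Cut each period into consecutive intervals of relative lengths $\lambda_j(r)$, carrying the labels $v^j$. Give each slot the time average of these labels over the slot. Step 2 then defines $u_r$, continuously in $r$.

In each period, all but at most $d$ of the $d/\epsilon$ slots lie in a single interval. The mean of $f_i(x_i)$ over a period is therefore within $C\epsilon$ of $r_i$. Periods have length $T\epsilon$, so
\[
\sup_t\Big|\int_0^t(f(x(s))-r)\,ds\Big|\le C\sqrt d\,\epsilon.
\]
Lemma~\ref{lem:rep}(b) and the bound on $\xi(T)$ give~\eqref{eq:error}.

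\emph{Step 4: exact steering.} Let $E(r)=x(T)-\bar x-Gr$. Since $\|G^{-1}\|\le Cd^\Lambda$, we have $|G^{-1}E(r)|\le d^{-2}$. The continuous map $r\mapsto r^*-G^{-1}E(r)$ sends the given ball into itself. By Brouwer's theorem it has a fixed point $r$, and $u_r$ steers $x^0$ to $\bar x+Gr^*$.
\end{proof}

\subsubsection{Synthesis with a single input}
The first consequence needs no randomness.

\begin{theorem}\label{thm:single}
Let $k=1$. Assume that every $b_i$ is nonzero, that $|\alpha_i-\alpha_j|\ge d^{-\Lambda}$ for $i\ne j$, and that $\|W^{-1}\|\le d^\Lambda$. Then
\[
\bar x+G\{r:\|r\|_1\le\tfrac12\}\subset\cR_{sc}(d^C).
\]
Furthermore, every $x^0$ with $|x^0|\le\Lambda\sqrt d$ can be steered exactly to every $x^1$ with $|x^1|\le d^{-\Lambda-1}$, in time at most $C\log d$, by a step input of energy at most $d^C$.
\end{theorem}

\begin{proof}
The $\zeta_j$ are at least $2d^{-\Lambda-1}$ apart. For each $i$, the polynomials
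\[
v_\pm(\zeta)=d^\Lambda\big(1\pm d^{\Lambda+1}(\zeta-\zeta_i)\big)
\]
are thus $m$-admissible with $m=\lceil2\Lambda\rceil+2$. Their patterns agree at $i$ and are opposite elsewhere. Hence $\pm e_i\in\cP_m$ for all $i$, and Theorem~\ref{thm:pulse} gives the inclusion.

Use the inclusion with $r=0$ on $j$ successive intervals of length $T$. The state becomes $e^{-jTD}x^0$. For $j=\lceil C\ell\rceil$ with $C$ large enough, $\|G^{-1}(x^1-e^{-(j+1)TD}x^0)\|_1\le\frac12$, so one more interval suffices.
\end{proof}

\subsection{The size of the reachable set}

\begin{definition}[Random population]\label{def:random}
Let $k_0=\min(k,\lceil\ell\rceil)$ and $q=\lfloor k/k_0\rfloor$, and fix $q$ disjoint blocks of $k_0$ input coordinates. Each neuron draws a decay rate from a common density on $[\Lambda^{-1},\Lambda]$ bounded by $\Lambda$. It also draws a uniformly random block, and a uniformly random unit vector $b_i$ supported in that block. The neurons are independent, and $b_i$ is independent of $\alpha_i$.
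\end{definition}

For $k\le\lceil\log d\rceil$, the rows of $B$ are simply uniform on the unit sphere. The main result is the following.

\begin{theorem}\label{thm:main}
Let $\rho=(k\log M/d)^\gamma$.
\begin{enumerate}
\item[(a)] For every network satisfying Assumptions~\ref{ass} and every $M\ge d$,
\[
\cV(M)\le\ell^{9}\rho.
\]
\item[(b)] There is $C_0$ with the following property. Let $d^{C_0}\le M\le e^{d/k}$, and let $(D,B)$ be a random population. With probability at least $1-1/d$,
\begin{equation}\label{eq:cube}
\bar x+G[-\ell^{-5}\rho,\ell^{-5}\rho]^d\subset\cR_{sc}(M)
\end{equation}
simultaneously for all $W,f,x^0$ that satisfy Assumptions~\ref{ass} and $\|W^{-1}\|\le d^\Lambda$. If also $|\det W|\ge\Lambda^{-d}$, then
\[
\ell^{-6}\rho\le\cV(M)\le\ell^{9}\rho.
\]
\end{enumerate}
\end{theorem}

The proof rests on two propositions, established in Appendices~\ref{app:cube} and~\ref{app:entropy}.

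\begin{proposition}\label{pro:cube}
Let $(D,B)$ be a random population, and let $\mu\ge1$ be an integer such that $n:=d/(q\mu)\ge\ell$. Put $m=9$ if $\mu=1$, and $m=\lceil8\mu\ell\rceil$ otherwise. With probability at least $1-1/d$,
\[
c\,\ell^{-3/4}n^{-\gamma}[-1,1]^d\subset\cP_m.
\]
\end{proposition}

\begin{proposition}\label{pro:entropy}
Let $\cU$ be a set of inputs for which $\dist(\xi(t),V_m)\le1/d$ on $[0,T]$. Let $N\ge1$ be a power of two with $kmN\le d$. The endpoints $x(T)$ with $u\in\cU$ and $|x(T)|\le2\Lambda\sqrt d$ can be covered by $\exp(C\ell^4kmN)$ closed balls of radius $C\ell^{9/2}\sqrt d\,N^{-\gamma}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take $m$ from Lemma~\ref{lem:rep}(c). If $\ell^4km\le d$, apply Proposition~\ref{pro:entropy} with the largest power of two $N\le d/(\ell^4km)$. There are at most $C^d$ balls, so
\begin{equation}\label{eq:vol}
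\cV(M)\le C\ell^{9/2}N^{-\gamma}\le C\ell^{17/2}(km/d)^\gamma.
\end{equation}
If $\ell^4km>d$, the final bound follows from $\cV\le C$. Since $m\le5\log M$, this proves (a).

(b) Take $C_0=\max(2,9C_1)$ and $\mu=\lceil\ell^{-3}\log M\rceil$. Then $\mu\le\ell^{-1}\log M$, so $q\mu\le d/\ell$ and Proposition~\ref{pro:cube} applies. Since $q\ge k/(4\ell)$, we have $1/n\ge k\log M/(4\ell^4d)$. Thus $\cP_m$ contains the cube of half-side $c\ell^{-19/4}\rho\ge2\ell^{-5}\rho$. Also $\rho\ge1/d$, so $\ell^{-5}\rho\ge d^{-2}$.

If $\mu=1$, then $d^{C_1m}\le M$ by the choice of $C_0$. If $\mu\ge2$, then $m\le C\ell^{-2}\log M$, which gives both $m\le d$ and $d^{C_1m}\le M$. Theorem~\ref{thm:pulse} now yields~\eqref{eq:cube}.

The set in~\eqref{eq:cube} lies in the ball of radius $2\Lambda\sqrt d$, because $\|G\|\le\Lambda T$ and $\rho\le1$. If $|\det W|\ge\Lambda^{-d}$, then $|\det G|^{1/d}\ge c$, and the lower bound on $\cV(M)$ follows.
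\end{proof}

\begin{corollary}\label{cor:limits}
Under Assumptions~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] If $M\ge d$ and $\cV(M)\ge r>0$, then
\[
\log M\ge\ell^{-18}\,\frac dk\,r^{2k/(k+1)}.
\]
\item[(b)] If $D(\im B)\subset\im B$, then $\cV(M)\le\ell^9(k/d)^\gamma$ for every $M$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) rearranges Theorem~\ref{thm:main}(a). In case (b), $\xi(t)\in V_1$ for every input, so~\eqref{eq:vol} holds with $m=1$.
\end{proof}

\section{Comments on the main results}\label{s:comments}

The exponent has a simple interpretation. A saturating input sees neuron $i$ through the direction of $b_i$ and the rate $\alpha_i$, that is, through a point in a space of dimension $k$. Each pulse cuts this space along a hypersurface. Averages of such cuts can prescribe $d$ independent values of size about $d^{-1/2-1/(2k)}$, the normalized discrepancy of half-spaces. More energy allows a larger degree in $\alpha$, but that degree grows only logarithmically in $M$.

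The law needs heterogeneity. Corollary~\ref{cor:limits}(b) covers equal decay rates with any $B$. It also covers the matrix $B=[e_1,\dots,e_k]$ of~\cite{gu,tcc} with any decay rates. In both cases, the bound on the range does not grow with the energy. We prove no matching lower bound for these cases.

The powers of $d$ in our construction are large and have not been optimized. The state also becomes polynomially large during each slot, although the endpoint is bounded. The lower bounds show what the model permits and should not be read as stimulation protocols. The upper bounds apply to all inputs within the budget, including physiological ones.

Finally, the input $u_r$ in~\eqref{eq:error} can be built without knowing $W$, $f$ or $x^0$. The correction that makes the steering exact does depend on them, and we claim no efficient algorithm for it.

\section{Examples}\label{s:examples}

Assumption~\ref{ass}(iii) holds, for suitable $\Lambda$, for $\tanh$. It also holds for the MINDy activation
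\[
\sqrt{a^2+(bs+\tfrac12)^2}-\sqrt{a^2+(bs-\tfrac12)^2}
\]
when $a$ and $b$ range over a compact subset of $(0,\infty)$.

All conditions on $W$ hold, for suitable $\Lambda$, for a fixed nonzero multiple of an orthogonal matrix. They hold with probability tending to one if the entries are independent $\mathcal N(0,g^2/d)$ variables, for any fixed gain $g>0$. Indeed, in that case $\|W\|\to2g$ and $|\det W|^{1/d}\to g/\sqrt e$ in probability, and $\|W^{-1}\|$ is of order $d$~\cite{edelman}.

For these networks, a random population and $M=d^{C_0}$, the ranges are as follows. The middle column is accurate up to powers of $\log d$. The last column is an upper bound, up to a power of $d$.
\begin{center}
\begin{tabular}{c|c|c}
Inputs & Saturating & Linear\\ \hline
$k=1$ & $d^{-1}$ & $e^{-d}$\\
$k=2$ & $d^{-3/4}$ & $e^{-d/2}$\\
$k=3$ & $d^{-2/3}$ & $e^{-d/3}$\\
$\ell\le k\le d/(C_0\ell)$ & $\sqrt{k/d}$ & $e^{-d/k}$
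\end{tabular}
\end{center}

\section{Concluding remarks and perspectives}\label{s:conclusion}

For a random population with nondegenerate connectivity, the number of neurons, the number of inputs and the energy determine the controllable range up to logarithmic factors. No other choice of weights, decay rates or input matrix within Assumptions~\ref{ass} does substantially better. It remains open to remove the logarithmic gaps, to treat horizons that grow with $d$, and to find the corresponding law when the whole trajectory must stay bounded.

\appendices

\section{Proof of Proposition~\ref{pro:cube}}\label{app:cube}

Cut $[0,1)$ into $\mu$ \emph{bands} $I_h=[(h-1)/\mu,h/\mu)$. A \emph{group} $\Gamma$ consists of the neurons that chose a given block and have $\zeta_i$ in a given band $I_h$. There are $q\mu\le d$ groups. Within a group, view $b_i$ as a vector of $\R^{k_0}$ and put
\[
\tau_i=\mu\zeta_i-h+1,\qquad a_i=\frac{(b_i,\tau_ib_i)}{\sqrt{1+\tau_i^2}}\in\R^{2k_0}.
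\]
Define $s_{ij}=(1-\langle a_i,a_j\rangle^2)^{1/2}$ and $s_i=\min_{j\in\Gamma\setminus\{i\}}s_{ij}$, with $s_i=1$ if $\Gamma=\{i\}$. Let $\bar s_i=\max(s_i,1/n)$.

\subsection{Separation of the neurons}

\begin{lemma}\label{lem:sep}
With probability at least $1-1/d$, the $\zeta_i$ are at distance at least $d^{-4}$ from each other and from the band endpoints, and every group satisfies
\[
|\Gamma|\le Cn,\qquad \sum_{i\in\Gamma}1/\bar s_i\le C\ell\,n^{2\gamma}.
\]
\end{lemma}

\begin{proof}
The $\zeta_i$ have density at most $2\Lambda^2$, so the first claim fails with probability at most $Cd^{-2}$.

We use the following exponential Markov bound. If $d$ indicators each have conditional mean at most $p$ given the past, their sum exceeds $2dp+5\ell$ with probability at most $d^{-5}$. A neuron belongs to $\Gamma$ with probability at most $Cn/d$, and $n\ge\ell$. Hence $|\Gamma|\le C'n$, for a constant $C'$, except with probability $d^{-5}$.

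If $s_{ij}\le r\le1$, then $|\tau_i-\tau_j|\le2r$ and $1-\langle b_i,b_j\rangle^2\le r^2$. For a uniform direction $b_i$, the last event has probability at most $r^{k_0-1}$. This is trivial for $k_0=1$. For $k_0\ge2$, the variable $1-\langle b_i,b_j\rangle^2$ has density proportional to $t^{(k_0-3)/2}(1-t)^{-1/2}$, and the bound follows because the second factor is increasing. Given $j\in\Gamma$, a new neuron $i$ therefore satisfies $i\in\Gamma$ and $s_{ij}\le r$ with probability at most $C(n/d)r^{k_0}$.

Reveal the neurons in order, and count those in $\Gamma$ that are within $r$ of an earlier member of $\Gamma$. Stop counting once more than $C'n$ members have appeared. Do the same in the reverse order. The exponential bound gives, except with probability $3d^{-5}$,
\[
\#\{i\in\Gamma:s_i\le r\}\le C(n^2r^{k_0}+\ell).
\]
Put $r_0=n^{-1/k_0}$. Take a union bound over all groups and the at most $C\ell$ radii $r=2^{-j}r_0\ge1/n$, $j\ge0$. Then
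\[
\sum_{i\in\Gamma}\frac1{\bar s_i}\le\frac{C'n}{r_0}+\sum_r\frac Cr(n^2r^{k_0}+\ell)\le C\ell\,n^{1+1/k_0}.
\]
Finally $n^{1/k_0}\le e\,n^{1/k}$, since either $k_0=k$ or $k_0\ge\log n$.
\end{proof}

We work on this event from now on. Fix $v_0\in\R^k$ with $|v_0|\le d^3$ and $|\langle b_i,v_0\rangle|\ge1$ for all $i$. A standard Gaussian vector multiplied by $d^2$ has these properties with positive probability.

\subsection{Patterns within one group}

The next proof bounds a kernel from below through entrywise powers of a Gram matrix, a device also used in~\cite{oymak}.

\begin{lemma}\label{lem:group}
There is $c>0$ such that, with $\rho_1=c\ell^{-3/4}n^{-\gamma}$, the following holds. For every group $\Gamma$ and $p\in\R^\Gamma$, there is an affine $v$, with values supported in the block of $\Gamma$, such that $\|v\|_*\le d^8$, $|\langle b_i,v(\zeta_i)\rangle|\ge1$ on $\Gamma$, and
\[
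\sum_{i\in\Gamma}p_i\sign\langle b_i,v(\zeta_i)\rangle\ge\rho_1\|p\|_1.
\]
\end{lemma}

\begin{proof}
Let $H$ be the maximum of the left side over the allowed $v$. This class is invariant under $v\mapsto-v$. The polynomials $(1\pm2d^4(\zeta-\zeta_i))v_0$, projected on the block, are allowed. Their patterns on $\Gamma$ agree only at $i$. Hence
\begin{equation}\label{eq:spike}
H\ge\|p\|_\infty,\qquad |p|^2\le CnH^2.
\end{equation}

Let $g=(g',g'')$ be standard Gaussian in $\R^{2k_0}$, and let $\sigma_i=\sign\langle a_i,g\rangle$. Except with probability $2d^{-4}$, we have $|g|\le d$ and $|\langle a_i,g\rangle|\ge d^{-5}$ on $\Gamma$. In that case $\sigma$ is the pattern of the allowed polynomial $d^5(g'+(\mu\zeta-h+1)g'')$. Thus
\begin{equation}\label{eq:second}
H^2\ge\mathbb E\langle p,\sigma\rangle^2-2d^{-3}|p|^2.
\end{equation}
The arcsine formula gives
\[
\mathbb E\,\sigma_i\sigma_j=\frac2\pi\arcsin\langle a_i,a_j\rangle=\sum_{t\text{ odd}}c_t\langle a_i,a_j\rangle^t,
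\]
where $\sum c_t=1$ and $c_t\ge ct^{-3/2}$.

Each matrix $K_t=(\langle a_i,a_j\rangle^t)_{ij}$ is positive semidefinite, with unit diagonal. Let $J_t=\{i:t\ge20\ell/s_i^2\}$. Off-diagonal entries in a row or column indexed by $J_t$ have modulus at most $d^{-10}$. The principal submatrix on the complement of $J_t$ is positive semidefinite. Therefore
\[
p^\top K_tp\ge\sum_{i\in J_t}p_i^2-d^{-9}|p|^2.
\]
Summing with the weights $c_t$ gives
\[
\mathbb E\langle p,\sigma\rangle^2\ge c\ell^{-1/2}\sum_is_ip_i^2-d^{-9}|p|^2.
\]
With~\eqref{eq:spike} and~\eqref{eq:second}, this yields $\sum_i\bar s_ip_i^2\le C\sqrt\ell\,H^2$. By Cauchy--Schwarz and Lemma~\ref{lem:sep}, $\|p\|_1^2\le C\ell^{3/2}n^{2\gamma}H^2$.
\end{proof}

\subsection{Joining the groups}

By the separation theorem, it suffices to find, for each $p\in\R^d$, a point $r\in\cP_m$ with $\langle p,r\rangle\ge\frac12\rho_1\|p\|_1$.

For each band $I_h$, add the polynomials of Lemma~\ref{lem:group} over the $q$ disjoint blocks. This gives an affine $v_h$ with $\|v_h\|_*\le d^9$ for which the other two conclusions of the lemma hold on the whole band. If $\mu=1$, take $r=\sigma(v_1)$.

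Let $\mu\ge2$. Let $E$ be the set of even indices $h$ or the set of odd ones, chosen so that its bands carry at least half of $\|p\|_1$. We join the $v_h$, $h\in E$, by weights of Shepard type~\cite{shepard}. With $t_h$ the midpoint of $I_h$ and $P=\lceil6\ell\rceil$, put
\[
\omega_h(\zeta)=\prod_{h'\in E\setminus\{h\}}\big(\mu(\zeta-t_{h'})\big)^{2P},\quad v^*=\sum_{h\in E}\omega_hv_h.
\]
For distinct $h,h'\in E$ and $\zeta\in I_h$, we have $\omega_h(\zeta)\ge1$ and
\[
\frac{\omega_{h'}(\zeta)}{\omega_h(\zeta)}=\Big(\frac{\zeta-t_h}{\zeta-t_{h'}}\Big)^{2P}\le9^{-P}\le d^{-13}.
\]
So for $\zeta_i\in I_h$, $h\in E$, the number $\langle b_i,v^*(\zeta_i)\rangle$ has modulus at least $\frac12$ and the sign of $\langle b_i,v_h(\zeta_i)\rangle$.

Consider $v=d^6v^*+jv_0$ for $j=0,\dots,2d$. None of these choices changes the signs just obtained. Each neuron violates $|\langle b_i,v(\zeta_i)\rangle|\ge1$ for at most two values of $j$, so we can fix a $j$ for which no neuron does. Next let
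\[
\chi(\zeta)=\pm\prod_{h=1}^{\mu-1}d^4(\zeta-h/\mu),
\]
with the sign that makes $\chi$ positive inside the bands of $E$. It is negative inside the other bands, and $|\chi(\zeta_i)|\ge1$ for all $i$.

Both $v$ and $\chi v$ have degree at most $7\mu\ell+\mu$ and norm at most $d^{7\mu\ell+5\mu+17}$, so they are $m$-admissible. The point $r=\frac12(\sigma(v)+\sigma(\chi v))$ has the required signs on the bands of $E$ and vanishes elsewhere. Hence $\langle p,r\rangle\ge\frac12\rho_1\|p\|_1$. \hfill$\square$

\section{Proof of Proposition~\ref{pro:entropy}}\label{app:entropy}

Write $b_i=\beta_i\hat b_i$, with $\beta_i=\|b_i\|_\infty$ and $\|\hat b_i\|_\infty=1$. If $b_i=0$, take $\hat b_i=e_1$. The elements of $V_m$ are the vectors $(\beta_i\theta_i)_i$ with $\theta$ in
\[
\hat V=\big\{(\langle\hat b_i,v(\alpha_i)\rangle)_i:\ \deg v<m\big\},\qquad\dim\hat V\le km.
\]
Let $\cS$ be the family of sets $\{i:\theta_i>t\}$ with $\theta\in\hat V$ and $t\in\R$. We use the standard fact that $n$ half-spaces in $\R^\nu$ produce at most $(n+1)^{\nu}$ membership patterns. In particular, $\log|\cS|\le Ckm\ell$.

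\subsection{Matchings with few crossings}

The family $\cS$ has $km+1$ parameters, but the exponent in the next lemma is only $k$. This is the source of $\gamma$.

\begin{lemma}\label{lem:cells}
Any $h\ge1$ sets of $\cS$ split the neurons into at most $m(9h)^k$ classes.
\end{lemma}

\begin{proof}
Write the sets as $\{i:g_j(\hat b_i,\alpha_i)>0\}$, where $g_j(b,\alpha)=\langle b,v_j(\alpha)\rangle-t_j$. After slightly raising $t_j$ and rescaling, $|g_j(\hat b_i,\alpha_i)|\ge1$ for all $i,j$. Each $\hat b_i$ lies in one of the $2k$ hyperplanes on which a coordinate equals $\pm1$. Fix one of them, with coordinates $z\in\R^{k-1}$.

If neuron $i$ lies in this hyperplane and has sign vector $(\sigma_j)$, then the polyhedron $\{z:\sigma_jg_j(z,\alpha_i)\ge1\ \forall j\}$ is nonempty. A minimal face of it is an affine space defined by $r\le k-1$ independent equations $g_j=\sigma_j$. This face contains a point with $k-1-r$ coordinates equal to zero and the others given by Cramer's rule. The number of ways to choose the equations, their signs and the coordinates is at most
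\[
\sum_r\binom hr2^r\binom{k-1}r\le(3h)^{k-1}.
\]
Each choice defines a rational curve $z(\alpha)$ with denominator $\Delta(\alpha)$. The signs $\sigma_j$ are the signs at $\alpha_i$ of the $h$ polynomials $\Delta(\alpha)^2g_j(z(\alpha),\alpha)$. These have degree less than $2km$, so they produce at most $3kmh$ sign vectors without zeros. The total is at most $2k^2m(3h)^k\le m(9h)^k$.
\end{proof}

A set \emph{separates} a pair if it contains exactly one of its members. The following is the reweighting argument of~\cite{cw}, with the dependence on $k$ and $m$ made explicit.

\begin{lemma}\label{lem:match}
Every list of $n$ neurons, with repetitions allowed and $n\le d^2$ even, has a perfect matching in which each set of $\cS$ separates at most $C\ell^2n(m/n)^{1/k}$ pairs.
\end{lemma}

\begin{proof}
The claim is trivial if $n\le m$ or $k\ge\ell$, so assume neither. Give every set of $\cS$ weight one, and choose the pairs successively.

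Suppose that $j\ge2$ entries are unmatched. Let $p$ be the least fraction of the total weight that separates a pair of them. Let $h\ge0$ be the largest integer with $m(9h)^k<j$, so that $h+1\ge\frac19(j/m)^{1/k}$. If $h\ge1$, draw $h$ sets independently according to the weights. By Lemma~\ref{lem:cells}, some pair is always left unseparated, so $1\le j^2(1-p)^h$. Hence $p\le C\ell(m/j)^{1/k}$. This also holds if $h=0$, since $p\le1$.

Match a pair attaining $p$, and double the weights of the sets that separate it. At the end, the total weight is at most
\[
|\cS|\exp\Big(C\ell\sum_{j\le n}(m/j)^{1/k}\Big)\le|\cS|\,e^{C\ell^2n(m/n)^{1/k}}.
\]
A set separating $X$ pairs has weight $2^X$. To conclude, note that $\log|\cS|\le C\ell^2m\le C\ell^2n(m/n)^{1/k}$.
\end{proof}

\subsection{Firing rates along a fixed path}

Fix $\hat y\in\cY$. Let $K=\arsinh(d^{\Lambda+3})\le C\ell$, and put
\[
F_i(s,\kappa)=f_i(\hat y_i(s)+\beta_i\sinh\kappa),\qquad|\kappa|\le K.
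\]
For $\theta\in\hat V$, let $\kappa_i$ be $\arsinh\theta_i$ clipped to $[-K,K]$. Choose $J$ with $d^2\le2^J<2d^2$. Let $\cD$ be the set of vectors $(F_i(s,\kappa_i))_i$, where $\theta\in\hat V$ and $s\in[0,T]$ is a multiple of $T2^{-J}$. Then
\begin{equation}\label{eq:near}
\dist\big(f(\hat y(s)+\xi(s)),\cD\big)\le C/d
\end{equation}
for all $u\in\cU$ and $s\in[0,T]$. Indeed, projecting $\xi(s)$ on $V_m$ and rounding $s$ each cost at most $C/d$. Clipping changes each coordinate by at most $Cd^{-5/2}$, because a nonzero $\beta_i$ is at least $d^{-\Lambda-1/2}$.

\begin{lemma}\label{lem:width}
For every integer $N\ge1$, there is a subspace of dimension at most $C\ell mN$ that lies within $C\ell^{7/2}\sqrt d\,N^{-1/(2k)}$ of every point of $\cD$.
\end{lemma}

\begin{proof}
\emph{Step 1: factorization.} Put $\lambda_i=1+|\hat y_i(0)|+\int_0^T|\dot{\hat y}_i|$. Lemma~\ref{lem:rep}(a) gives $\sum_i\lambda_i^2\le Cd$.

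Let $\cH_0=H^1(-K,K)$, with squared norm $g(0)^2+\int g'^2$. Evaluation at $\kappa$ is represented by a vector $\psi_\kappa\in\cH_0$ satisfying $\|\psi_\kappa\|^2=1+|\kappa|$ and $\|\psi_\kappa-\psi_{\kappa'}\|^2=|\kappa-\kappa'|$.

For $\varphi\in\{f_i,f_i'\}$ and $w\in\R$, the substitution $t=\beta_i\sinh\kappa$ bounds the squared norm of $\kappa\mapsto\varphi(w+\beta_i\sinh\kappa)$ by
\[
C+\int_\R\varphi'(w+t)^2\sqrt{1+t^2}\,dt\le C(1+|w|).
\]
The bound is trivial if $\beta_i=0$. Using it for $f_i$, and integrating it in $w$ for $f_i'$, we obtain $\|F_i(s,\cdot)\|^2\le C\lambda_i$ and
\begin{align*}
\|F_i(s,\cdot)-F_i(s',\cdot)\|^2&\le C\lambda_i\min(1,|\hat y_i(s)-\hat y_i(s')|^2)\\
&\le C\lambda_i|\hat y_i(s)-\hat y_i(s')|.
\end{align*}

Let $\Phi_i$ be the list consisting of $F_i(0,\cdot)$ and the increments of $s\mapsto F_i(s,\cdot)$ over all dyadic subintervals of $[0,T]$ of levels $0,\dots,J$. It belongs to an orthogonal sum $\cH$ of copies of $\cH_0$. Each level contributes at most $C\lambda_i^2$ to its squared norm, so $\|\Phi_i\|^2\le C\ell\lambda_i^2$.

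For a grid time $s$, split $[0,s]$ into at most $J+1$ dyadic intervals. Let $\Psi(s,\kappa)\in\cH$ equal $\psi_\kappa$ in the first component and in the components of these intervals, and zero elsewhere. Then
\[
F_i(s,\kappa)=\langle\Phi_i,\Psi(s,\kappa)\rangle,\qquad\|\Psi(s,\kappa)\|^2\le C\ell^2,
\]
\begin{equation}\label{eq:psi}
\|\Psi(s,\kappa)-\Psi(s,\kappa')\|^2\le C\ell|\kappa-\kappa'|.
\end{equation}

\emph{Step 2: equalizing the norms.} Choose integers $n_i\ge\lambda_i^2$ with $\sum_in_i=2^L\le Cd$. Replacing coordinate $i$ by $n_i$ copies, each divided by $\sqrt{n_i}$, embeds $\R^d$ isometrically in $\R^{2^L}$. It suffices to find the subspace there and project it back. Let $X_L$ be the list of copies. For a copy $e$ of neuron $i$, put $\kappa_e=\kappa_i$ and $\Phi_e=\Phi_i/\sqrt{n_i}$, so that $\|\Phi_e\|^2\le C\ell$.

\emph{Step 3: chaining.} For $j=L,\dots,1$, match $X_j$ by Lemma~\ref{lem:match}, and keep one member of each pair to form $X_{j-1}$. Following the retained members defines maps $\pi_j:X_L\to X_j$, whose fibers have $2^{L-j}$ elements. These maps do not depend on $(s,\theta)$. For $a\in X_j$ and $j\ge1$, put
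\[
\Delta^j_a=\Psi(s,\kappa_a)-\Psi(s,\kappa_{\pi_{j-1}a}),
\]
and put $\Delta^0_a=\Psi(s,\kappa_a)$ for the single element of $X_0$. By telescoping, the embedded point of $\cD$ equals $\sum_{j=0}^L\cT_j\Delta^j$, where
\[
\cT_j:\cH^{X_j}\to\R^{2^L},\qquad(\cT_j\Delta)_e=\langle\Phi_e,\Delta_{\pi_je}\rangle.
\]

The difference $|\kappa_a-\kappa_{a'}|$ is the measure of the set of $t\in(-K,K)$ for which $\{i:\kappa_i>t\}$ separates $a$ and $a'$. Each of these sets belongs to $\cS$. So~\eqref{eq:psi} and Lemma~\ref{lem:match} give
\[
\|\Delta^j\|^2\le C\ell^4\,2^j(m/2^j)^{1/k}.
\]
This also holds for $j=0$.

The squared Hilbert--Schmidt norm of $\cT_j$ is at most $C\ell d$. Since $\cT_j$ is block diagonal, its squared operator norm is at most $C\ell d2^{-j}$. With $n=mN$, the square of its $(n+1)$-th singular value is thus at most $C\ell d/\max(n,2^j)$. The squared distance from $\cT_j\Delta^j$ to the span of the first $n$ left singular vectors is therefore at most
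\[
C\ell^5d\,\frac{2^j(m/2^j)^{1/k}}{\max(n,2^j)}\le C\ell^5d\,(m/n)^{1/k}=C\ell^5dN^{-1/k}.
\]
The sum of these $L+1\le C\ell$ spans is the required subspace.
\end{proof}

\begin{lemma}\label{lem:hull}
For every integer $1\le N\le d$, the set $\conv\cD$ can be covered by $\exp(C\ell^2kmN)$ balls of radius $C\ell^{7/2}\sqrt d\,N^{-\gamma}$.
\end{lemma}

\begin{proof}
Errors of size $C/d$ can be absorbed in the stated radius. Compare each $\theta_i$ with all multiples of $d^{-2}$ of modulus at most $d^{\Lambda+4}$. There are at most $d^{Ckm}$ outcomes, and the outcome together with $s$ determines the point of $\cD$ within $C/d$. Hence $\cD$ has a $C/d$-net $\cD_0\subset\cD$ with $\log|\cD_0|\le Ckm\ell$. It suffices to cover $\conv\cD_0$.

Let $\Pi$ be the orthogonal projection on the subspace of Lemma~\ref{lem:width}, and let $w$ be the distance bound there. Any $z\in\conv\cD_0$ is the mean of a random element of $\cD_0$. The average $\bar z$ of $N$ independent copies satisfies
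\[
\mathbb E|(\idty-\Pi)(z-\bar z)|^2\le w^2/N.
\]
So $(\idty-\Pi)z$ is within $w/\sqrt N$ of one of at most $|\cD_0|^N$ fixed points. The vector $\Pi z$ lies in a ball of radius $C\sqrt d$ and dimension at most $C\ell mN$. That ball has a $1/d$-net with at most $\exp(C\ell^2mN)$ points. Adding the two approximations proves the lemma.
\end{proof}

\subsection{Passing to the recurrent dynamics}

Put $\eta=\ell^{9/2}\sqrt d\,N^{-\gamma}$. For $u\in\cU$, define $\Theta_u:\cY\to\cY$ by
\[
\Theta_u\hat y(t)=e^{-tD}x^0+\cL[f(\hat y+\xi)](t).
\]
We claim that, for each fixed $\hat y$, the set $\{\Theta_u\hat y:u\in\cU\}$ contains a $C\eta$-net of itself in the uniform norm with at most $\exp(C\ell^3kmN)$ elements.

Let $I$ be a dyadic interval of level $j\le\log_2N$. By~\eqref{eq:near}, the mean of $f(\hat y+\xi)$ over $I$ is within $C/d$ of $\conv\cD$. Apply Lemma~\ref{lem:hull} with $N2^{-j}$ in place of $N$, and record a nearest center. This determines $\int_If(\hat y+\xi)$ within
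\[
C2^{-j}\ell^{7/2}\sqrt d\,(N2^{-j})^{-\gamma}\le C\eta/\ell,
\]
because $\gamma\le1$. Over all these intervals, the logarithm of the number of possible records is at most
\[
\sum_{j\le\log_2N}2^j\,C\ell^2kmN2^{-j}\le C\ell^3kmN.
\]
Every interval $[0,t]$ is a union of at most $C\ell$ such intervals and a remainder of length at most $T/N$. The record therefore determines $\int_0^tf(\hat y+\xi)$ within $C\eta+C\sqrt d/N\le C\eta$. By Lemma~\ref{lem:rep}(b), it determines $\Theta_u\hat y$ within $C\eta$. Choosing one input for each record that occurs proves the claim.

In the norm $\sup_te^{-2\Lambda^2t}|\cdot|$, which is equivalent to the uniform norm, $\Theta_u$ is a contraction with constant $\frac12$. Its fixed point is the path $y$ of Lemma~\ref{lem:rep}. Start from $\hat y^0(t)=e^{-tD}x^0$. Let $\hat y^{j+1}$ be a point of the net attached to $\hat y^j$ that is within $C\eta$ of $\Theta_u\hat y^j$. After $j=\lceil3\ell\rceil$ iterations,
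\[
\sup_t|y(t)-\hat y^j(t)|\le C2^{-j}\sqrt d+C\eta\le C\eta.
\]
Each net depends only on the previous iterate. As $u$ varies in $\cU$, there are thus at most $\exp(C\ell^4kmN)$ possible final iterates.

Finally, if $|x(T)|\le2\Lambda\sqrt d$, then $\xi(T)=x(T)-y(T)$ has norm at most $C\sqrt d$ and lies within $1/d$ of $V_m$. Such vectors are covered by $\exp(Ckm\ell)$ balls of radius $2/d$. Adding the covers of $y(T)$ and $\xi(T)$ completes the proof. \hfill$\square$

\end{document}
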